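# Sharp Two-Sided Coverage for CAOS, With and Without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Aggregation of One-Shot Predictors (CAOS; Waldron, 2026) scores a candidate label by its $k$ best supporting examples and calibrates on the same $n$ examples by leave-one-out. Its guarantee, coverage at least $1-\alpha$, is one-sided and requires a score that is monotone in the reference set. We prove a two-sided guarantee that does not require monotonicity. For i.i.d. data and any score computed from $k$ retrieved examples, marginal coverage is within $13(k/(n+1))^{2/3}$ of that of full conformal prediction. This order is optimal in both $k$ and $n$, and CAOS itself attains it for every fixed $k$. The result also improves the known $\sqrt{k/n}$ coverage loss of the nearest-neighbor jackknife and jackknife+. Under exchangeability alone, we determine the extreme coverages exactly for every $n$, $k$ and level.

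## 1. Introduction

When labels are scarce, it is attractive to let every labeled example serve both as a demonstration for a pretrained model and as a calibration point. CAOS does this with a single leave-one-out threshold. Waldron (2026, Theorem 4.1) proves that it covers with probability at least $1-\alpha$. The reason is that a new reference can only lower the CAOS score, so the prediction set contains a full conformal set.

This argument has two limits. First, it does not say how much larger the CAOS set is. One unusually good demonstration may support most of the sample, and removing it then changes most calibration scores at once. Second, the argument fails once the retrieved demonstrations are placed together in one prompt, because a new demonstration can then raise the score.

We therefore ask: *How far from its nominal level can the coverage of leave-one-out calibration be, in either direction, when each score uses only $k$ examples?*

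For i.i.d. data, the answer is of order $(k/n)^{2/3}$. An example retrieved by fewer than $t$ others moves ranks by less than $t$. There are at most about $nk/t$ other examples, and we show that their total effect is governed by the square root of their number. Balancing the two contributions gives the exponent.

We make three contributions:

1. We prove a two-sided $(k/n)^{2/3}$ coverage bound for i.i.d. data, without monotonicity, smoothness or dimension assumptions.
2. We give matching lower bounds, including one for CAOS itself at every fixed $k$.
3. We find the exact range of coverage under the hypothesis of Waldron's theorem, finite exchangeability. There the worst case is of order $\sqrt{k/n}$ at fixed $\alpha$.

## 2. Related Work

With ties broken at random, split and full conformal prediction have exactly known coverage (Vovk et al., 2005). Full conformal sets can be computed efficiently for nearest-neighbor scores (Cherubin et al., 2021), but each candidate must then be tried as a reference for the labeled examples. Leave-one-out calibration avoids these model calls.

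Apart from Waldron (2026), the closest work is Barber et al. (2021, Section 5.5). For $k$-nearest-neighbor regression with i.i.d. data, they prove coverage at least $1-\alpha-2\sqrt{k/n}$ for the jackknife and $1-\alpha-4\sqrt{k/n}$ for the jackknife+. These are instances of a $\sqrt\nu$ loss for algorithms with instability probability $\nu$. The recent stability guarantee of Bhattacharyya et al. (2026, Theorem 2) has a loss of the same order. We know of no earlier distribution-free, dimension-free bound of smaller order for these procedures.

Other work studies the fluctuations of leave-one-out estimates for local rules (Rogers and Wagner, 1978; Devroye and Wagner, 1979; Maurer, 2022), or coverage conditional on the training data (Liang and Barber, 2025). Those fluctuations are of order $n^{-1/2}$ even for a fixed score, so bounding them cannot give our rate.

Several ingredients of our proofs have precedents. Counting bad indices in the augmented sample follows Barber et al. (2021). The alternating signs in Section 5.2 are the device of Good and Toulmin (1956), and Bax et al. (2014) use a related inclusion–exclusion over withheld data for nearest-neighbor error bounds. What we add is a restriction of the signed holdout to heavily retrieved examples, which takes the bias below the scale of the fluctuations.

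## 3. Background

Let $N=n+1$ and $1\le k<n$. We observe $\mathcal D_n=\{Z_1,\dots,Z_n\}$ and predict the label of $Z_N$. Here $Z_i=(X_i,Y_i,V_i)$, where the *tags* $V_i$ are i.i.d. uniform on $[0,1]$ and independent of the inputs and labels. Tags make the examples almost surely distinct, so we treat samples as sets. All maps are assumed measurable.

A score $s(z;\mathcal D)\in\mathbb R$ measures the nonconformity of a target $z$ to a reference set $\mathcal D$. It is *monotone* if $s(z;\mathcal D)\le s(z;\mathcal A)$ whenever $\mathcal A\subseteq\mathcal D$ and $|\mathcal A|\ge k$.

**Example 1: CAOS.** Let $\rho(z,z')$ be the score of $z$ under the one-shot predictor induced by $z'$. The CAOS score is the sum of the $k$ smallest values of $\rho(z,z')$ over $z'\in\mathcal D$. It is monotone.

**Example 2: Few-shot prediction from retrieved examples.** Retrieve the $k$ references most similar to the input. Prompt or fine-tune a model on them, possibly tuning hyperparameters on those $k$ examples, and score the label by its negative log-likelihood. This score need not be monotone. Neither need the absolute residual of $k$-nearest-neighbor regression.

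**Ties.** Equal scores are ordered by the tags of their targets. Accepting all ties at the threshold, as Waldron does, only enlarges the prediction set. Our lower bounds on coverage therefore hold for that convention too. Our upper bounds hold for it whenever the test score almost surely differs from all calibration scores.

## 4. Method

**Problem setting and goal.** We keep the calibration step of CAOS and enlarge the class of scores. Our goal is to determine the worst-case coverage in both directions.

**Local scores.** A *retrieval rule* selects $K(z;\mathcal D)\subseteq\mathcal D$ with $|K(z;\mathcal D)|\le k$, such that for all $\mathcal A\subseteq\mathcal D$:

- **(L1)** if $K(z;\mathcal D)\subseteq\mathcal A$, then $K(z;\mathcal A)=K(z;\mathcal D)$;
- **(L2)** $K(z;\mathcal D)\cap\mathcal A\subseteq K(z;\mathcal A)$.

So deleting unused references changes nothing, and a retrieved reference stays retrieved when others are deleted. Such rules are the path-independent choice functions of Plott (1973). A score is *$k$-local* if
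$$s(z;\mathcal D)=g\bigl(z,K(z;\mathcal D)\bigr)$$
for a retrieval rule $K$ and an arbitrary real function $g$.

Taking the first $k$ references in any target-dependent ranking is a retrieval rule. Here ties are resolved by tags, and all references are taken if there are fewer than $k$. A union of such lists with total length at most $k$ is also a retrieval rule. Both examples above are therefore $k$-local.

> **Algorithm 1: Leave-one-out prediction at rank $r\in\{1,\dots,n\}$**
> 1. Compute $S_i=s(Z_i;\mathcal D_n\setminus\{Z_i\})$ for $i=1,\dots,n$.
> 2. Let $S_{(r)}$ be the $r$-th smallest of these scores.
> 3. Return $\hat C_r(X_N)=\{y:s((X_N,y,V_N);\mathcal D_n)\le S_{(r)}\}$.

Write $\mathrm{Cov}_r=\Pr(Y_N\in\hat C_r(X_N))$. CAOS uses $r_\alpha=\lceil(1-\alpha)N\rceil$. We assume $1/N\le\alpha<1$, so that $1\le r_\alpha\le n$.

**Coverage guarantees.** Our main result is the following.

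**Theorem 4.1 (Two-sided coverage).** *If $Z_1,\dots,Z_N$ are i.i.d., then for every $k$-local score and every $r$,*
$$\Bigl|\mathrm{Cov}_r-\frac rN\Bigr|\le13\Bigl(\frac kN\Bigr)^{2/3}.$$
*In particular, CAOS satisfies*
$$1-\alpha\le\mathrm{Cov}_{r_\alpha}\le1-\alpha+\frac1N+13\Bigl(\frac kN\Bigr)^{2/3}.$$

**Theorem 4.2 (Optimality).** *For each $\beta\in(0,1/2)$ there are $c>0$ and $N_0$ such that the following hold whenever $N\ge N_0$ and $\beta N\le r\le(1-\beta)N$.*

*(a) If $k\le c\sqrt N$, there are an i.i.d. law and a one-shot score for which CAOS has $\mathrm{Cov}_r\ge r/N+ck^{1/3}N^{-2/3}$.*

*(b) If $k\le cN$, then for each $\sigma\in\{-1,1\}$ there are an i.i.d. law and a $k$-local score with $\sigma(\mathrm{Cov}_r-r/N)\ge c(k/N)^{2/3}$.*

Thus, for i.i.d. data, every $k$-local score achieves coverage $1-\alpha$ at rank $r_\alpha+\lceil13(Nk^2)^{1/3}\rceil$, where all labels are returned if this rank exceeds $n$. For fixed $\alpha$, no correction of smaller order works for all such scores.

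For exchangeable data we obtain exact values. For integers $u\ge1$, let
$$\Delta(u)=k+\max\{\ell\in\mathbb Z_{\ge0}:\ell(\ell+1)\le2k(u-1)\}.$$

**Theorem 4.3 (Exact range under exchangeability).** *If $Z_1,\dots,Z_N$ are exchangeable, every $k$-local score satisfies*
$$\max\{0,\,r-\Delta(N-r)\}\le N\,\mathrm{Cov}_r\le\min\{N,\,r+\Delta(r)\}.$$
*Both bounds are attained for all $n,k,r$. Over all exchangeable laws and one-shot scores, the values of $N\,\mathrm{Cov}_r$ for CAOS form exactly the interval $[\,r,\ \min\{N,r+\Delta(r)\}\,]$.*

Section 5 proves the inequalities, and Section 6 constructs the extremal examples.

## 5. Theory: Coverage Guarantees for Local Scores

We first express coverage through ranks in the augmented sample. We then represent leave-one-out scores exactly as signed averages of holdout scores. This lets us apply a maximal inequality to the heavily retrieved examples alone.

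### 5.1 Ranks in the Augmented Sample

Let $\mathcal D=\{Z_1,\dots,Z_N\}$. For $i\ne j$, put
$$T_i=s(Z_i;\mathcal D\setminus\{Z_i\}),\qquad T_i^{-j}=s(Z_i;\mathcal D\setminus\{Z_i,Z_j\}).$$
Let $K_i$ be the index set of $K(Z_i;\mathcal D\setminus\{Z_i\})$, and let $d_j=\#\{i:j\in K_i\}$. Define
$$F(\tau)=\#\{i:T_i<\tau\},\qquad F_j(\tau)=\#\{i\ne j:T_i^{-j}<\tau\},$$
and set $R_j=F(T_j)$ and $R_j'=F_j(T_j)$. Scores carry their targets' tags in all comparisons. Hence $R_1,\dots,R_N$ is a permutation of $0,\dots,N-1$.

**Lemma 5.1 (Rank comparison).** *For exchangeable data:*

1. *$N\,\mathrm{Cov}_r=\mathbb E\sum_j\mathbf 1\{R_j'<r\}$.*
2. *$|R_j'-R_j|\le d_j$, and $|F_j(\tau)-F(\tau)|\le d_j+1$ for all $\tau$.*
3. *For a monotone score, $R_j'\le R_j$, and hence $\mathrm{Cov}_r\ge r/N$.*
4. *If the order on scores is reversed, the coverage at rank $N-r$ is $1-\mathrm{Cov}_r$.*

*Proof.* The test label is covered exactly when $R_N'<r$, so exchangeability gives (1). By (L1), $T_i^{-j}=T_i$ unless $j\in K_i$, which gives (2). Monotonicity means $T_i^{-j}\ge T_i$, which gives (3); this is Waldron's argument. Reversal replaces $R_j'$ by $N-1-R_j'$, which gives (4). ∎

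The upper bounds proved below use only that scores are totally ordered and that different targets never tie. By (4), each of them implies the corresponding lower bound.

### 5.2 A Signed Holdout Construction

In Sections 5.2 and 5.3 the data are i.i.d. with law $\mu$. Fix an integer $t\ge1$, and put
$$\theta=\frac1{4k+2},\qquad p=1-2\theta\ge\frac23,\qquad\gamma=\theta p^k.$$
Then $1/\gamma=4k(1+\frac1{2k})^{k+1}\le9k$. Indeed, the power equals $9/4$ for $k=1$ and is at most $e^{3/4}<9/4$ for $k\ge2$.

Color the indices independently of one another and of the data. Each index joins $B$, $J$ or $L$ with probability $p$, $\theta$ or $\theta$, respectively. The set $B$ supplies references, $J$ is held out, and $L$ supplies signs. Write $Z_B=\{Z_i:i\in B\}$ and define
$$
\begin{aligned}
\phi(z)&=s(z;Z_B),\\
\deg(z)&=\#\{i\in B:z\in K(Z_i;Z_{B\setminus\{i\}}\cup\{z\})\},\\
\psi(z)&=\mathbf 1\{\deg(z)\ge t\},\\
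\nu(z)&=\#\{l\in L:Z_l\in K(z;Z_B\cup\{Z_l\})\},\\
a(z)&=(-1)^{\nu(z)}\,p^{\,k-|K(z;Z_B)|}\,\psi(z).
\end{aligned}
$$
None of these functions depends on the examples in $J$, and $|a|\le\psi$. We call $z$ a *hub* if $\psi(z)=1$. Let
$$\bar\psi=\int\psi\,d\mu,\qquad h_j=\Pr\bigl(\psi(Z_j)=1\mid Z_{1:N},\ j\in J,\ K_j\subseteq B\bigr).$$

**Lemma 5.2 (Signed holdout identity).** *Let $f$ be a bounded function that may depend on all the data but not on the colors. Then*
$$\mathbb E\bigl[\mathbf 1\{j\in J\}\,a(Z_j)f(\phi(Z_j))\mid Z_{1:N}\bigr]=\gamma h_jf(T_j).$$

*Proof.* Condition also on $B$ and on $j\in J$. Each remaining index outside $B$ lies in $J$ or $L$ independently, with equal probabilities.

Suppose there is an $l\in K_j\setminus B$. By (L2), $Z_l\in K(Z_j;Z_B\cup\{Z_l\})$. Switching the color of $l$ between $J$ and $L$ therefore negates $a(Z_j)$ and leaves $\phi(Z_j)$ unchanged. The conditional expectation is zero.

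Suppose instead that $K_j\subseteq B$. By (L1), $\phi(Z_j)=T_j$, $\nu(Z_j)=0$ and $a(Z_j)=p^{k-|K_j|}\psi(Z_j)$. Given the data, the event $\{j\in J,\ K_j\subseteq B\}$ has probability $\theta p^{|K_j|}$. Averaging over it proves the identity. ∎

The next lemma says that heavily retrieved examples are likely to be hubs, and that hubs are rare.

**Lemma 5.3 (Hubs).** *We have $1-h_j\le\Pr(\mathrm{Bin}(d_j,p)<t)$, with $d_j$ held fixed on the right. For every fixed coloring, $\mathbb E\bar\psi\le k/t$ and $\mathbb E\bar\psi^2\le2k^2/t^2$.*

The proof is in Appendix A.1.

### 5.3 Coverage under Independence

Define the ramp
$$\eta(v)=\min\Bigl\{1,\ \Bigl(\frac{r-1+t-v}{t}\Bigr)_+\Bigr\}.$$
It is nonincreasing and $(1/t)$-Lipschitz, and $\eta(v)\ge\mathbf 1\{v<r\}$ for integers $v$.

**Lemma 5.4 (Contribution of the hubs).**
$$H:=\mathbb E\sum_jh_j\bigl[\eta(R_j')-\eta(R_j)\bigr]\le9k\sqrt{\frac Nt}+\frac{9Nk^2}{t^2}.$$

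*Proof.* Lemma 5.2 with $f=\eta\circ F_j-\eta\circ F$ gives
$$\gamma H=\mathbb E\sum_{j\in J}a(Z_j)\bigl[\eta(F_j(\phi(Z_j)))-\eta(F(\phi(Z_j)))\bigr].$$
Given the colors, for $j\in J$ the example $Z_j$ is independent of the functions $a$, $\phi$ and $F_j$. We may therefore replace the first term of the summand by $\int a\,\eta(F_j\circ\phi)\,d\mu$. By Lemma 5.1(2), this integral is at most $\int a\,\eta(F\circ\phi)\,d\mu+\bar\psi(d_j+1)/t$. Hence $\gamma H\le E_1+E_2$, where
$$
\begin{aligned}
E_1&=\mathbb E\sum_{j\in J}\Bigl[\int a\,\eta(F\circ\phi)\,d\mu-a(Z_j)\,\eta(F(\phi(Z_j)))\Bigr],\\
E_2&=\frac1t\,\mathbb E\Bigl[\bar\psi\sum_{j\in J}(d_j+1)\Bigr].
\end{aligned}
$$

*Bound on $E_1$.* Condition on the colors and on the examples outside $J$. Then $a$ and $\phi$ are fixed, and $(Z_j)_{j\in J}$ is i.i.d. The function $\eta\circ F$ still depends on these examples, but it always lies in the class $\mathcal F$ of nonincreasing functions with values in $[0,1]$.

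Let $Z_j'$ be independent copies and $\varepsilon_j$ independent fair signs. By symmetrization, the conditional expectation is at most
$$\mathbb E\sup_{f\in\mathcal F}\sum_{j\in J}\bigl[a(Z_j')f(\phi(Z_j'))-a(Z_j)f(\phi(Z_j))\bigr]
\le2\,\mathbb E\sup_{f\in\mathcal F}\sum_{j\in J}\varepsilon_ja(Z_j)f(\phi(Z_j)).$$
Order $J$ by $\phi(Z_j)$. By summation by parts, the last supremum is the largest partial sum of the terms $\varepsilon_ja(Z_j)$, the empty sum included.

Lévy's inequality states that for independent symmetric summands, the largest partial sum exceeds $v\ge0$ with at most twice the probability that the total does. Integrating over $v$ bounds its mean over the signs by
$$\mathbb E_\varepsilon\Bigl|\sum_{j\in J}\varepsilon_ja(Z_j)\Bigr|\le\Bigl(\sum_{j\in J}\psi(Z_j)\Bigr)^{1/2}.$$
Jensen's inequality, Lemma 5.3 and $\theta k\le1/4$ now give
$$E_1\le2\sqrt{\mathbb E[|J|\bar\psi]}\le2\sqrt{\theta Nk/t}\le\sqrt{N/t}.$$

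*Bound on $E_2$.* We have $\sum_{j\in J}(d_j+1)=\sum_{i=1}^N|(K_i\cup\{i\})\cap J|$. Given the data, each summand on the right is binomial with mean at most $(k+1)\theta\le1/3$. Its second moment is thus at most $1/3+1/9=4/9$, and the sum has $L^2$ norm at most $2N/3$. By Cauchy–Schwarz and Lemma 5.3,
$$E_2\le\frac1t\cdot\frac{\sqrt2\,k}t\cdot\frac{2N}3\le\frac{Nk}{t^2}.$$
The lemma follows from $1/\gamma\le9k$. ∎

*Proof of Theorem 4.1.* Put $\xi_j=h_j\eta(R_j)+(1-h_j)\mathbf 1\{R_j'<r\}$. Then
$$\mathbf 1\{R_j'<r\}\le h_j\bigl[\eta(R_j')-\eta(R_j)\bigr]+\xi_j.$$
For the $r$ indices with $R_j<r$, we use $\xi_j\le1$.

If $R_j=r-1+u$ with $u\ge1$, then $R_j'<r$ forces $d_j\ge u$. By Lemma 5.3,
$$\xi_j\le(1-u/t)_++\Pr(\mathrm{Bin}(u,p)<t).$$
Each value of $u$ occurs at most once. Moreover $\sum_{u\ge0}\Pr(\mathrm{Bin}(u,p)<t)=t/p$, the mean waiting time for $t$ successes. Therefore
$$\sum_j\xi_j\le r+\frac{t-1}2+\frac tp-1\le r+2t-\frac32.$$
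Lemmas 5.1(1) and 5.4 yield
$$N\,\mathrm{Cov}_r-r\le2t-\frac32+9k\sqrt{\frac Nt}+\frac{9Nk^2}{t^2}.$$
Let $x=(Nk^2)^{1/3}\ge1$ and take $t=\lceil3x\rceil$. The right side is at most $(7+3\sqrt3)x+\frac12\le13x$. Dividing by $N$ proves the upper bound. Lemma 5.1(4) gives the lower bound, and Lemma 5.1(3) completes the statement for CAOS. ∎

**Corollary 5.5 (Full CAOS and the jackknife).** *Let the data be i.i.d.*

*(a) With ties resolved by tags, the true label lies in the CAOS set but outside Waldron's full CAOS set with probability at most $13(k/N)^{2/3}$.*

*(b) For $k$-nearest-neighbor regression in any metric space, with distance ties resolved by tags, the jackknife has coverage at least $1-\alpha-13(k/N)^{2/3}$. The jackknife+ has coverage at least $1-\alpha-14(k/N)^{2/3}$.*

*Proof.* Let $r=r_\alpha$. Full CAOS covers exactly when $R_N<r$. This event has probability $r/N$ and implies $R_N'<r$, which proves (a).

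The jackknife is Algorithm 1 with the score $|y-\hat m(x)|$, where $\hat m$ is the regression fit. The jackknife+ interval runs from the $r$-th largest of $\hat m_{-i}(X_N)-S_i$ to the $r$-th smallest of $\hat m_{-i}(X_N)+S_i$. Since $\hat m_{-i}(X_N)=\hat m(X_N)$ for all but at most $k$ indices, this interval contains $\hat C_{r-k}(X_N)$ when $r>k$. Apply Theorem 4.1 and $k/N\le(k/N)^{2/3}$. When $r\le k$, the claimed bound is negative. ∎

### 5.4 Coverage under Exchangeability

*Proof of the inequalities in Theorem 4.3.* Fix the data. Let $I$ be the set of the $r$ indices with $R_i<r$. Let $j_1,\dots,j_m$ be the indices outside $I$ with $R_j'<r$, in increasing order of score. By Lemma 5.1, it suffices to prove $m\le\Delta(r)$. We may assume $m=k+\ell$ with $\ell\ge0$.

The $r+u-1$ indices in $I\cup\{j_1,\dots,j_{u-1}\}$ have scores below $T_{j_u}$. After $j_u$ is deleted, at most $r-1$ of them do. So at least $u$ of them retrieve $j_u$.

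On the other hand, an index in $I$ retrieves at most $k$ of $j_1,\dots,j_m$, and $j_u$ retrieves at most $\min\{k,m-u\}$ of its successors. Hence
$$\frac{m(m+1)}2\le rk+\sum_{v=0}^{m-1}\min\{k,v\}=rk+\frac{k(k-1)}2+k\ell.$$
This rearranges to $\ell(\ell+1)\le2k(r-1)$. ∎

**Remarks.** The constant 13 is not optimized, and at small sample sizes Theorem 4.3 is the better bound. It gives $\mathrm{Cov}_{r_\alpha}\ge1-\alpha-\sqrt{2\alpha k/N}-k/N$, which improves the jackknife bound of Barber et al. whenever that bound is positive.

For $n=100$, $k=3$ and $\alpha=0.1$, Theorem 4.3 says that every $3$-local score covers with probability at least $82/101$. It also shows that, on exchangeable data of this size, CAOS can cover with probability one even without ties.

## 6. Worst-Case Examples

The examples below depend on $n$, $k$ and $r$. Different targets almost surely have different scores, so the tie convention plays no role.

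### 6.1 Independent Data

The idea is to fill the ranks near $r$ with examples whose deletion moves a whole group across the threshold.

**Grouped designs.** Let $w$ be a multiple of 4 with
$$\max\{12k,\ 24\log N\}\le w\le\beta N/8.\tag{1}$$
There are $G=\lfloor\beta N/(4w)\rfloor\ge\beta N/(8w)$ groups. An example belongs to each given group with probability $w/N$. It is a *low filler* with probability $\lambda$, and a *high filler* with the remaining probability. Group members may carry further attributes, whose law does not depend on $\lambda$.

Every example carries an independent uniform $U\in(0,1)$. Its score is $U$ plus an integer *level*. Low and high fillers have levels $-1$ and $1$. The level of a group member depends only on that member and on the references in its group. Call $j$ *central* if $T_j$ has level 0, and let $M_0$ be the number of central indices.

**Lemma 6.1 (Bias of a grouped design).** *There is an absolute constant $C_0$ with the following property. Let $\beta N\le r\le(1-\beta)N$ and $\sigma\in\{-1,1\}$. Suppose that $\mathbb EM_0\ge C_0\sqrt{Nw}$, and that every central $j$ whose group has at least $w/2$ members satisfies*
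$$\sigma(R_j-R_j')\ge w/4.\tag{2}$$
*Then $\sigma(N\,\mathrm{Cov}_r-r)\ge w/8$ for some choice of $\lambda$.*

The proof is in Appendix A.2.

*Proof of Theorem 4.2.* **Design for (a).** Each group member is an *anchor* with probability $k/w$. For a target $z$ in a group, let
$$\rho(z,z')=\frac{U-1-2\cdot\mathbf 1\{z\text{ is an anchor}\}}k+3\cdot\mathbf 1\{z'\text{ is not an anchor of the group of }z\},$$
where $U$ belongs to $z$. For low and high fillers, let $\rho(z,z')=(U-1)/k$ and $(U+1)/k$, respectively.

If the references contain $v$ anchors of its group, a group member $z$ has CAOS level
$$-1-2\cdot\mathbf 1\{z\text{ is an anchor}\}+3(k-v)_+.$$
The central examples are thus the anchors of groups with exactly $k$ anchors. Deleting one raises every non-anchor of its group from level $-1$ to level 2, and lowers no score. Since $w/2-k\ge w/4$, condition (2) holds with $\sigma=1$. By Stirling's formula,
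$$\mathbb EM_0=Gk\Pr(\mathrm{Bin}(N,k/N)=k)\ge c_1G\sqrt k$$
for an absolute constant $c_1\in(0,1/8]$.

**Design for (b).** Each group member carries an independent fair sign. It retrieves the $k$ references in its group with the smallest $U$. If fewer are available, it retrieves them all and has level 1. Fillers retrieve nothing.

When $k$ references are retrieved, let $\epsilon$ be the product of their signs. Let $\epsilon^*$ be the product of the signs of the $k$ examples with the smallest $U$ among the target and those references. The level is 0 if $(\epsilon^*,\epsilon)=(-1,1)$, and $\sigma\epsilon^*$ otherwise. This score is $k$-local.

Order a group of at least $k+1$ members by $U$. Members after the first $k$ have $\epsilon^*=\epsilon$ and are not central. For each of the first $k$, the signs $\epsilon^*$ and $\epsilon$ are products over distinct nonempty sets, so that member is central with probability $1/4$. By Chernoff's bound, a group has at least $w/2\ge k+1$ members with probability at least $1/2$. Hence $\mathbb EM_0\ge Gk/8$.

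Deleting a central $j$ changes the product of the first $k$ signs from $-1$ to $1$. Every member originally after the first $k+1$ therefore moves from level $-\sigma$ to level $\sigma$. Only $k$ other scores can change. In a group of at least $w/2$ members,
$$\sigma(R_j-R_j')\ge w/2-(k+1)-k\ge w/4,$$
so (2) holds.

**Choice of $w$.** Put $\kappa=\sqrt k$ in (a) and $\kappa=k$ in (b). In both cases $\mathbb EM_0\ge c_1\beta N\kappa/(8w)$. This is at least $C_0\sqrt{Nw}$ when
$$w\le c_2(N\kappa^2)^{1/3},\qquad c_2=\min\Bigl\{\frac\beta8,\ \Bigl(\frac{c_1\beta}{8C_0}\Bigr)^{2/3}\Bigr\}.$$
Take the largest multiple of 4 satisfying this inequality. Then $w\le\beta N/8$. For large $N$ we also have $w\ge\frac12c_2(N\kappa^2)^{1/3}\ge24\log N$. For small enough $c$, the assumption $k\le c\sqrt N$ in (a), or $k\le cN$ in (b), gives $w\ge12k$.

So (1) holds, and Lemma 6.1 yields $\sigma(\mathrm{Cov}_r-r/N)\ge(c_2/16)(\kappa/N)^{2/3}$. ∎

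### 6.2 Exchangeable Data

*Proof of attainment in Theorem 4.3.* Let $m=\min\{N-r,\Delta(r)\}$. We first find sets $K_i\subseteq\{1,\dots,N\}\setminus\{i\}$ of size at most $k$ such that, for each $u=1,\dots,m$, at least $u$ indices $i<r+u$ have $r+u\in K_i$.

Build a network with an arc of capacity $u$ from the source to each node $u$. Add an arc of capacity 1 from node $u$ to each index $i<r+u$, and an arc of capacity $k$ from each index to the sink. An integral flow saturating the source arcs gives the required sets.

For $A\subseteq\{1,\dots,m\}$, write $n_i(A)=\#\{u\in A:i<r+u\}$. By the max-flow min-cut theorem, such a flow exists if $\sum_{u\in A}u\le\sum_i\min\{k,n_i(A)\}$ for every $A$. Since $\sum_in_i(A)=\sum_{u\in A}(r+u-1)$, this condition is equivalent to
$$\sum_i(n_i(A)-k)_+\le(r-1)|A|.$$
It is trivial for $|A|\le k$. Otherwise write $|A|=k+e$ and $m=k+\ell$, with $1\le e\le\ell$. The left side is largest when $A$ consists of the $k+e$ largest elements. It then equals
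$$(r+\ell-e)e+\frac{e(e-1)}2=(r-1)e+\sum_{v=\ell-e+1}^{\ell}v\le(r-1)(e+k),$$
because $\ell(\ell+1)/2\le k(r-1)$. So the sets exist. Enlarge each to size exactly $k$.

Let the data be a uniformly random ordering of $N$ fixed examples named $1,\dots,N$, and put
$$\rho(i,j)=i/k+N\cdot\mathbf 1\{j\notin K_i\}.$$
Indexed by these names, the CAOS scores are $T_i=i$ and $T_i^{-j}=i+N\cdot\mathbf 1\{j\in K_i\}$. Thus $R_j'<r$ for every $j\le r+m$, and the upper bound is attained.

Applying this construction at rank $N-r$ and negating the aggregated score attains the lower bound, by Lemma 5.1(4). A one-shot score that ignores its reference gives CAOS coverage exactly $r/N$. Finally, place the two extremal CAOS designs on disjoint example spaces and mix their laws. This gives every intermediate value. ∎

## 7. Conclusion

On i.i.d. data, leave-one-out calibration of $k$-local scores has worst-case coverage error of order $(k/n)^{2/3}$. Monotonicity fixes the sign of this error but, for fixed $k$, does not reduce its order. Under finite exchangeability the worst case is larger, and Theorem 4.3 gives it exactly.

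Two questions remain open. For the particular sum used by CAOS, our i.i.d. bounds match in $n$ but differ by a factor $k^{1/3}$ when $k$ grows. Scores that are fine-tuned or selected on the whole sample are generally not $k$-local, and our results do not apply to them.

## Impact Statement

This work is theoretical. Its guarantees average over the labeled sample and the test point, and they do not certify coverage for an individual input or subgroup.

## A. Detailed Proofs

### A.1 Proof of Lemma 5.3

Condition on the data, on $j\in J$ and on $K_j\subseteq B$. If $j\in K_i$ and $i\in B$, then (L2) shows that $i$ is counted in $\deg(Z_j)$. The $d_j$ indices with $j\in K_i$ belong to $B$ independently, each with probability $p$ or $1$. So $\deg(Z_j)$ stochastically dominates $\mathrm{Bin}(d_j,p)$, which proves the first claim.

Now fix the colors instead, and let $b=|B|$. If $b=0$, then $\bar\psi=0$. Otherwise, for $i\in B$, put
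$$W_i=\mu\{z:z\in K(Z_i;Z_{B\setminus\{i\}}\cup\{z\})\}.$$
Markov's inequality gives $\bar\psi\le t^{-1}\sum_{i\in B}W_i$.

Let $\mathcal A=Z_{B\setminus\{i\}}$, and let $Z',Z''$ be fresh draws from $\mu$. Given $Z_i$, the $b$ elements of $\mathcal A\cup\{Z'\}$ are exchangeable, and at most $k$ are retrieved. Hence $\mathbb EW_i\le k/b$, and $\mathbb E\bar\psi\le k/t$.

Next, $\mathbb EW_i^2$ is the probability that both $Z'\in K(Z_i;\mathcal A\cup\{Z'\})$ and $Z''\in K(Z_i;\mathcal A\cup\{Z''\})$. Put $\mathcal A^+=\mathcal A\cup\{Z',Z''\}$. On this event, (L1) forces $K(Z_i;\mathcal A^+)$ to contain $Z'$ or $Z''$. Therefore $(Z',Z'')$ or $(Z'',Z')$ is a pair $(u,v)$ with
$$u\in K(Z_i;\mathcal A^+),\qquad v\in K(Z_i;\mathcal A^+\setminus\{u\}).$$
At most $k^2$ of the $b(b+1)$ ordered pairs of distinct elements of $\mathcal A^+$ have this property. Exchangeability gives $\mathbb EW_i^2\le2k^2/b^2$. Minkowski's inequality then gives $\mathbb E\bar\psi^2\le2k^2/t^2$. ∎

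### A.2 Proof of Lemma 6.1

*Centering.* Let $M_-$ be the number of scores $T_j$ with negative level, and put $\omega=Gw/N\le\beta/4$. The quantity $\mathbb E[M_-+M_0/2]$ is affine in $\lambda$. It is at most $\omega N\le r$ at $\lambda=0$, and at least $(1-\omega)N\ge r$ at $\lambda=1-\omega$. Choose $\lambda$ to make it equal to $r$. Then
$$\mathbb EM_-=r-\tfrac12\mathbb EM_0,\qquad\mathbb E[M_-+M_0]=r+\tfrac12\mathbb EM_0.$$

*Variances.* The contribution of group members to $M_-$, or to $M_-+M_0$, is a sum of $G$ terms. Each term depends on one group and lies between 0 and the size of that group.

Suppose the total number of group members were $\mathrm{Poi}(\omega N)$ instead of $\mathrm{Bin}(N,\omega)$. The groups would then be independent with $\mathrm{Poi}(w)$ sizes, and the sum would have variance at most $G(w^2+w)\le Nw$. For $0\le v\le N$,
$$\frac{\Pr(\mathrm{Bin}(N,\omega)=v)}{\Pr(\mathrm{Poi}(\omega N)=v)}=\frac{\Pr(\mathrm{Poi}((1-\omega)N)=N-v)}{\Pr(\mathrm{Poi}(N)=N)}.$$
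Since $\omega\le1/2$, Stirling's formula bounds this ratio by an absolute constant. Under the actual law, the mean squared distance of the sum from its Poisson mean is therefore $O(Nw)$, and so is its variance.

The number of low fillers has variance at most $N/4$. Thus $M_-$ and $M_-+M_0$ both have standard deviation at most $C_1\sqrt{Nw}$, with $C_1$ absolute.

*Two events.* Because $w\le\sqrt{Nw}$, Chebyshev's inequality shows that for a large enough absolute $C_0$ the event
$$\mathcal E=\{M_-\le r-2w,\ \ M_-+M_0\ge r+2w\}$$
has probability at least $0.99$. Let $\mathcal G$ be the event that all group sizes lie in $[w/2,2w]$. Chernoff's bounds and (1) give $\Pr(\mathcal G^c)\le2Ne^{-w/8}\le2/N^2$. This is below $0.01$, since (1) forces $N\ge192$.

*The bias.* Put
$$Q=\sigma\sum_j\bigl[\mathbf 1\{R_j'<r\}-\mathbf 1\{R_j<r\}\bigr].$$
Then $\mathbb EQ=\sigma(N\,\mathrm{Cov}_r-r)$, and $Q\ge-N$ always.

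A deletion affects only the group of the deleted example. So on $\mathcal G$ we have $|R_j'-R_j|\le2w$ for all $j$. Only indices with $r-2w\le R_j<r+2w$ can then contribute to $Q$, at most $2w$ with each sign. Hence $Q\ge-2w$ on $\mathcal G$.

On $\mathcal G\cap\mathcal E$, all these indices are central, so by (2) none contributes negatively. If $\sigma=1$, each index with $r\le R_j<r+w/4$ contributes 1. If $\sigma=-1$, each index with $r-w/4\le R_j<r$ does. Hence $Q\ge w/4$ on $\mathcal G\cap\mathcal E$, and
$$\mathbb EQ\ge0.98\cdot\frac w4-0.01\cdot2w-\frac2N\ge\frac w8.\qquad∎$$
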